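# Connected Facility Location Is Harder Than Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the connected facility location problem with metric costs, in the tree-star model where the core tree may not pass through customers. The problem joins the uncapacitated facility location problem, whose approximation threshold is $\alpha_*=1.463\ldots$, with the Steiner tree problem, which admits a smaller ratio. We prove that the combination is strictly harder than both parts. For an absolute constant $\varepsilon_0>0$, which we do not compute, it is NP-hard to approximate within $\alpha_*+\varepsilon_0$, even without opening costs and intermediate nodes. When core nodes may carry costs, the explicit ratio $1.474$ is NP-hard. We also prove, with no complexity assumption, that no linear or semidefinite relaxation of the connected facility location polytope of polynomial size attains the ratio $\alpha_*+\varepsilon_0$ on metric objectives with customer demands. In contrast, the standard facility location relaxation attains $\alpha_*$.

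*Keywords:* Facility location, Steiner trees, hardness of approximation, extended formulations

## 1. Introduction

An instance of the *connected facility location problem* (ConFL) has a set $I$ of facilities, a set $K$ of intermediate nodes and a set $J$ of customers. A solution opens some facilities, joins them by a tree on nodes of $I\cup K$, and attaches every customer to an open facility. This is the tree-star model of telecommunication network design [7, 17], in which customers are not part of the core tree. We consider the metric case, where core edges and assignments are priced in proportion to one distance function.

Both components of the problem are well understood. The Steiner tree problem can be approximated within $\ln 4+\varepsilon<1.39$ [2]. For the metric uncapacitated facility location problem (UFL), Guha and Khuller [11] proved hardness below the solution $\alpha_*=1.463\ldots$ of
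$$\alpha_*=1+2\exp(-\alpha_*).$$
This bound was recently matched [3, 12, 18]. In particular, Hajiaghayi, Mahdian and Mirrokni [12] obtain the ratio $\alpha_*$ against the standard linear relaxation.

Less is known about the combination. Constant ratios are given in [4, 9, 13, 21], down to the ratio $3.19$ of Grandoni and Rothvoß [9]. These works let the tree visit customers, and their guarantees carry over to our model with a loss of a factor two by shortcutting. To our knowledge, the best lower bound has remained the value $\alpha_*$ inherited from UFL. On the polyhedral side, Leitner, Ljubić, Salazar-González and Sinnl [17] lift the facets of the two components to the ConFL polytope and find new facets that link them. Their work raises a basic question: can a tractable system of linking inequalities make the combined relaxation as strong as the relaxations of its parts?

We answer this question negatively for the metric tree-star model.

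- ConFL is NP-hard to approximate within $\alpha_*+\varepsilon_0$ for an absolute constant $\varepsilon_0>0$ (Theorem 2). The instances have unit demands, and core edges cost a large constant times their length.
- With costs on core nodes, as in Steiner tree-star problems [14], the ratio $1.474$ is NP-hard (Theorem 3).
- Every linear or semidefinite relaxation of polynomial size has integrality gap above $\alpha_*+\varepsilon_0$ on metric objectives with customer demands (Theorem 4). The same bound holds for the relaxation containing all inequalities of [17] (Corollary 2).

The closest earlier separation that we know is due to Krishnaswamy and Sviridenko [15]. It concerns multi-level facility location, where each customer pays for its own path and there is no shared tree. We use the set systems of Feige [5] and the distance pattern of Guha and Khuller [11]. The new ingredient is a way to make two covering instances share their core edges.

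Section 2 fixes the notation, and Section 3 recalls the required set systems. Section 4 builds the instances and bounds their optimal values. Section 5 derives the hardness results, and Section 6 treats relaxations of the polytope.

## 2. Notation

Let $S=I\cup K$, and let $E(H)$ be the set of pairs of nodes in $H\subseteq S$. Following [17], binary variables $x$, $y$, $z$ and $a$ describe the tree edges, the tree nodes, the open facilities and the assignments. The *ConFL polytope* is the convex hull of the binary solutions of

$$\sum_{i\in I}a_{ij}=1,\qquad a_{ij}\le z_i\le y_i\qquad \forall i\in I,\ \forall j\in J,\tag{1}$$
$$x(E(S))=y(S)-1,\tag{2}$$
$$x(E(H))\le y(H)-y_s\qquad \forall H\subset S,\ \forall s\in H.\tag{3}$$

A *metric objective* is given by a metric $d$ on $S\cup J$, demands $w_j\ge0$ and opening costs $f_i\ge 0$. Distinct nodes may be at distance zero. The objective is
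$$\sum_{e\in E(S)}d(e)x_e+\sum_{i\in I}f_iz_i+\sum_{i\in I,\,j\in J}w_j\,d(i,j)\,a_{ij}.\tag{4}$$
Minimizing (4) is the *metric ConFL problem*. In the version with *node costs*, a term $\sum_{s\in S}g_sy_s$ with $g_s\ge0$ is added. We write OPT for the optimal value.

Suppose that all demands are multiples of $1/M$. Replacing $j$ by $Mw_j$ copies and scaling by $M$ gives the usual form of the problem, with unit demands and core edge costs $M\,d(e)$. We call $M$ the *core multiplier*.

All our instances have $K=\emptyset$ and $f=0$. Then OPT is the minimum, over nonempty $Y\subseteq I$, of
$$\mathrm{mst}(Y)+\sum_{s\in Y}g_s+\sum_{j\in J}w_j\,d(j,Y),\tag{5}$$
where $\mathrm{mst}(Y)$ is the length of a minimum spanning tree on $Y$.

## 3. Set systems from projection games

A *game* $\Gamma$ consists of a bipartite multigraph with sides $A$ and $B$, alphabets $\Sigma$ and $\Lambda$, and a map $\pi_{vu}:\Sigma\to\Lambda$ for each adjacent pair $v\in A$, $u\in B$. All vertices of $A$ have the same degree $d_A$, and all vertices of $B$ have the same degree $d_B$. The *type* of $\Gamma$ is $(d_A,d_B,|\Sigma|,|\Lambda|)$.

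A *labeling* $\ell$ maps $A$ to $\Sigma$ and $B$ to $\Lambda$. It *satisfies* an edge $vu$ if $\pi_{vu}(\ell(v))=\ell(u)$. The *value* of $\Gamma$ is the largest fraction of edges satisfied by a labeling. Taking disjoint copies of a game preserves its type and value.

The repeated game $\Gamma^r$ has $r$-tuples as vertices, edges and labels, and its maps act coordinatewise. Its type depends only on $r$ and on the type of $\Gamma$. It has value $1$ if $\Gamma$ does.

**Lemma 1** ([5, 19]).

(a) *There is $\delta>0$ such that, for games of type $(3,5,7,2)$, it is NP-hard to distinguish value $1$ from value at most $1-\delta$.*

(b) *For all $\delta,\eta>0$ and all alphabet sizes there is $r$ such that $\Gamma^r$ has value at most $\eta$ whenever $\Gamma$ has value at most $1-\delta$.*

With a game we associate the ground set
$$U=\{(u,\chi): u\in B,\ \chi\text{ maps }\Lambda\text{ to the edges at }u\}$$
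and the family $\mathcal C$ of the sets
$$C(v,\sigma)=\{(u,\chi): u\text{ is adjacent to }v\text{ and the edge }\chi(\pi_{vu}(\sigma))\text{ ends in }v\}$$
for $(v,\sigma)\in A\times\Sigma$. Sets with different indices are regarded as different members of $\mathcal C$. Each set has $L=d_Ad_B^{|\Lambda|-1}$ elements, and $|U|=L|A|$.

Given a labeling $\ell$, the *test edge* of $(u,\chi)$ is $\chi(\ell(u))$. If this edge is $vu$ and is satisfied, then $(u,\chi)\in C(v,\ell(v))$.

For $\mathcal D\subseteq\mathcal C$, let $\mathrm{miss}(\mathcal D)$ be the fraction of $U$ not covered by $\mathcal D$. We call the set system *$(\beta,\varepsilon)$-hard* if
$$\frac{|\mathcal D|}{|A|}+\beta\,\mathrm{miss}(\mathcal D)\ge 1+\ln\beta-\varepsilon\qquad\forall\,\mathcal D\subseteq\mathcal C.\tag{6}$$
The next lemma is a form of Feige's covering bound [5]. We include a proof because we need it for sets whose size depends only on the type.

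**Lemma 2.** *For all $\beta\ge1$ and $\varepsilon>0$ there is $\eta>0$ such that every game of value at most $\eta$ has a $(\beta,\varepsilon)$-hard set system.*

*Proof.* Choose an integer $T\ge\beta(2+\ln\beta)/\varepsilon$ and put $\eta=1/T^2$. Fix $\mathcal D$, and let $\gamma=|\mathcal D|/|A|$. We may assume $\gamma\le1+\ln\beta$, since (6) is trivial otherwise.

Let $\Sigma_v=\{\sigma: C(v,\sigma)\in\mathcal D\}$. For $u\in B$ and $\lambda\in\Lambda$, let $b_{u\lambda}$ be the fraction of the edges $vu$ at $u$ with $\lambda\in\pi_{vu}(\Sigma_v)$. Put $s_u=\sum_\lambda b_{u\lambda}$ and $\mu_u=\max_\lambda b_{u\lambda}$.

The values of a uniformly random $\chi$ are independent. Hence the uncovered fraction of the elements $(u,\chi)$ is $m_u=\prod_\lambda(1-b_{u\lambda})$. If $\mu_u<1$, then $\ln(1-b_{u\lambda})\ge-b_{u\lambda}/(1-\mu_u)$, and the weighted arithmetic-geometric mean inequality gives
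$$\exp(-s_u)\le m_u^{1-\mu_u}\le(1-\mu_u)m_u+\mu_u.$$
Thus $m_u\ge\exp(-s_u)-\mu_u$, which also holds when $\mu_u=1$. By regularity, the average of $s_u$ is at most $\gamma$. Convexity gives $\mathrm{miss}(\mathcal D)\ge\exp(-\gamma)-\bar\mu$, where $\bar\mu$ is the average of $\mu_u$.

To bound $\bar\mu$, label each $u$ by a maximizer of $b_{u\lambda}$. Label each $v$ by a uniformly random member of $\Sigma_v$, or arbitrarily if $\Sigma_v=\emptyset$. The vertices with $|\Sigma_v|>T$ meet at most a fraction $\gamma/T$ of the edges. The expected fraction of satisfied edges is therefore at least $(\bar\mu-\gamma/T)/T$. It is also at most $1/T^2$, so $\bar\mu\le(1+\gamma)/T\le\varepsilon/\beta$.

Now (6) follows from $\gamma+\beta\exp(-\gamma)\ge1+\ln\beta$. $\square$

## 4. New instances

In the instances of [11], a facility represents a set, and an uncovered customer pays three times the distance of a covered one. We represent a set by a star with one facility per element, which raises the factor from three to five. On their own, the edges of these stars would cost much more than this gains. We therefore make them the initial segments of connections that a second covering instance needs anyway.

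### 4.1. Construction

Take games $\Gamma_1,\Gamma_2$ with left sides $A_1,A_2$, set systems $(U_1,\mathcal C_1)$, $(U_2,\mathcal C_2)$, and set sizes $L$, $L_2$. Put $k=|A_1|$ and $N=|U_1|=kL$. By taking disjoint copies of both games, we assume that $|A_2|=N$ and $k\ge2000$.

A *gadget* is a pair $h=(C,\varphi)$ with $C\in\mathcal C_1$ and $\varphi:C\to\mathcal C_2$ arbitrary. It has a *hub*, also denoted by $h$, which *carries* the set $C$. For each $j\in C$ it has a *leg*, which consists of a *station* $p_{hj}$ and a *tip* $q_{hj}$ and carries the set $\varphi(j)$.

The set $I$ consists of all hubs, stations and tips, and one further node $o$. The customers are the *inner* customers $U_1$ and the *outer* customers $U_2$. Form a graph on $I\cup J$ with the following edges (see Figure 1):

- length $2$ between any two hubs, and between $o$ and each hub;
- length $2$ between $h$ and $p_{hj}$;
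- length $4$ between $p_{hj}$ and $q_{hj}$;
- length $1$ between the inner customer $j$ and $p_{hj}$;
- length $3$ between $q_{hj}$ and each outer customer in $\varphi(j)$.

Let $d$ be the shortest-path distance in this graph, truncated at $9$. This is a metric.

```
 o, other hubs     inner customer j     outer customers in φ(j)
       |                  |                       |
       2                  1                       3
       |                  |                       |
       h ------ 2 ----- p_hj -------- 4 ------- q_hj
```
*Figure 1: One leg of the gadget $h=(C,\varphi)$.*

The costs depend on parameters $0<w\le\frac12$, $\omega\ge1$ and $g\ge0$. Each inner customer has demand $w$. Each outer customer has demand $\omega/L_2$, so the total outer demand is $\omega N$. Hubs have node cost $g$, and all other nodes have none.

There are $|\mathcal C_1||\mathcal C_2|^L$ gadgets. For fixed types and fixed rational parameters, the construction therefore takes polynomial time.

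**Lemma 3.** *The metric $d$ has the following properties.*

(a) *Distinct facilities are at distance at least $2$. A station $p_{hj}$ is at distance at least $4$ from every facility other than $h$ and the stations of the same customer $j$.*

(b) *A tip is at distance $4$ from its own station, and at distance at least $6$ from every other facility.*

(c) *An inner customer $j$ is at distance $1$ from its stations, $3$ from the hubs whose sets contain $j$, and at least $5$ from all other facilities.*

(d) *An outer customer is at distance $3$ from the tips and $7$ from the stations of the legs whose sets contain it. It is at distance $9$ from all other facilities.*

*Proof.* On a path between facilities, passing through an inner customer is a step of length $2$ between two of its stations. Passing through an outer customer is a step of length $6$ between two tips. All steps between facilities thus have length $2$, $4$ or $6$.

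The steps of length $2$ at $p_{hj}$ lead to $h$ and to the other stations of $j$. This proves (a). The only step of length less than $6$ at a tip leads to its station, which proves (b).

A path from an inner customer starts with an edge of length $1$ to one of its stations, so (a) implies (c). In the same way, (b) implies (d). $\square$

### 4.2. Solutions from labelings

Partition $A_2$ into blocks $A_2(v)$, $v\in A_1$, of size $L$. For each $C(v,\sigma)\in\mathcal C_1$, fix a bijection between its elements and $A_2(v)$.

Labelings $\ell_1,\ell_2$ of the two games define a *canonical solution*. For each $v\in A_1$, select the gadget $h_v$ whose hub carries $C(v,\ell_1(v))$ and whose leg corresponding to $v'\in A_2(v)$ carries $C(v',\ell_2(v'))$. Open $o$ and all nodes of the selected gadgets. Connect them by the edges $\{o,h\}$, $\{h,p_{hj}\}$ and $\{p_{hj},q_{hj}\}$. Assign the customers as follows.

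- An inner customer $j$ with satisfied test edge $vu$ goes to $p_{h_vj}$, at distance $1$.
- An outer customer with satisfied test edge $v'u$ goes to the tip of the selected leg corresponding to $v'$, at distance $3$.
- Every other customer goes to $o$.

Define
$$V=(2+g)k+wN+(6+3\omega)N.\tag{7}$$

**Lemma 4.** *The canonical solution costs $V+\sum_j e_j$, where $j$ ranges over the customers whose test edge is not satisfied, and the numbers $e_j$ do not depend on the labelings. In particular, $\mathrm{OPT}\le V$ if both games have value $1$.*

*Proof.* Each of the $k$ selected hubs contributes $2+g$, and each of the $N$ selected legs contributes $6$. Assignments at distances $1$ and $3$ would contribute $wN+3\omega N$. The correction for a customer sent to $o$ is $e_j=w_j(d(j,o)-1)$ if it is inner, and $e_j=w_j(d(j,o)-3)$ if it is outer. $\square$

### 4.3. A lower bound for all solutions

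The next theorem shows that the losses of the two covering instances add up, although the instances share their edges.

**Theorem 1.** *Let $\beta=4wL/(2+g)\ge1$. If the first set system is $(\beta,\varepsilon_1)$-hard and the second is $(\omega,\varepsilon_2)$-hard, then*
$$\mathrm{OPT}\ge V+(2+g)k(\ln\beta-\varepsilon_1)+6N(\ln\omega-\varepsilon_2)-6.\tag{8}$$

*Proof.* Fix a nonempty set $Y\subseteq I$, and define:

- $H$, the set of hubs in $Y$;
- $P$, the set of legs whose station is in $Y$;
- $Q$, the set of legs whose tip is in $Y$;
- $Z$, the set of inner customers that have a station in $Y$ but lie in no set carried by a hub of $H$.

For a set of hubs or legs, $\mathrm{miss}(\cdot)$ refers to the family of sets they carry.

*The tree.* Let $\kappa_t$ be the number of components of the graph on $Y$ that joins nodes at distance less than $t$. Every spanning tree on $Y$ has at least $\kappa_t-1$ edges of length at least $t$. Therefore
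$$\mathrm{mst}(Y)\ge2(\kappa_2+\kappa_4+\kappa_6)-6.$$

By Lemma 3(a), $\kappa_2=|Y|\ge|H|+|P|+|Q|$.

For $j\in Z$, no station of $j$ has its hub in $Y$. By Lemma 3(a), the stations of $j$ in $Y$ then form a component for $t=4$. By Lemma 3(b), each tip is also a component. Hence $\kappa_4\ge|Z|+|Q|$.

A tip whose station is not in $Y$ is still isolated for $t=6$, so $\kappa_6\ge|Q\setminus P|$. Altogether,
$$\mathrm{mst}(Y)\ge2|H|+2|Z|+2|P\cup Q|+4|Q|-6.\tag{9}$$

*The inner customers.* Each is at distance at least $1$ from $Y$. By Lemma 3(c), one that is not covered by $H$ either lies in $Z$ or is at distance at least $5$. Since $4w\le2$,
$$2|Z|+\sum_{j\in U_1}w_jd(j,Y)\ge wN+4wN\,\mathrm{miss}(H).\tag{10}$$

*The outer customers.* Lemma 3(d) gives
$$\sum_{j\in U_2}w_jd(j,Y)\ge\omega N\bigl(3+4\,\mathrm{miss}(Q)+2\,\mathrm{miss}(P\cup Q)\bigr).\tag{11}$$

Add (9), (10), (11) and the node costs $g|H|$. Using $4wN=(2+g)k\beta$, the cost (5) of $Y$ is at least
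$$\begin{aligned}
&(2+g)k\Bigl[\tfrac{|H|}{k}+\beta\,\mathrm{miss}(H)\Bigr]
+2N\Bigl[\tfrac{|P\cup Q|}{N}+\omega\,\mathrm{miss}(P\cup Q)\Bigr]\\
&\qquad+4N\Bigl[\tfrac{|Q|}{N}+\omega\,\mathrm{miss}(Q)\Bigr]+wN+3\omega N-6.
\end{aligned}$$
Each hub and each leg carries one set, and $|A_1|=k$, $|A_2|=N$. Hence (6) applies to all three brackets and yields (8). $\square$

**Corollary 1.** *There is an absolute constant $\eta_1>0$ with the following property. For every $L\ge6$ there are $\eta_2>0$ and rational numbers $w,\omega$, depending only on $L$, such that the instance with $g=0$ satisfies*
$$\mathrm{OPT}>\Bigl(\alpha_*+\frac1{21L}\Bigr)V$$
*whenever $\Gamma_1$ has set size $L$ and value at most $\eta_1$, and $\Gamma_2$ has value at most $\eta_2$.*

*Proof.* Take $\eta_1$ from Lemma 2 for $\beta=6$ and $\varepsilon_1=0.04$. Put $w=3/L$. Then $4wL/2=6$ and $V=5k+(6+3\omega)N$. If the second system is $(\omega,\varepsilon_2)$-hard, Theorem 1 gives
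$$\begin{aligned}
\mathrm{OPT}-\alpha_*V\ \ge\ &k\bigl[2(\ln6-0.04)-5(\alpha_*-1)\bigr]\\
&+N\bigl[6\ln\omega-(\alpha_*-1)(6+3\omega)-6\varepsilon_2\bigr]-6.
\end{aligned}$$
The first bracket exceeds $1.18$, because $\alpha_*<1.464$.

The second bracket vanishes at $\omega=\exp(\alpha_*)\approx4.32$ and $\varepsilon_2=0$, because $(\alpha_*-1)\exp(\alpha_*)=2$. By continuity, there are a rational $\omega\in[4,4.4]$ and an $\varepsilon_2>0$ for which it is at least $-1/(10L)$. Take $\eta_2$ from Lemma 2 for these values.

Since $N=kL$ and $k\ge2000$, we obtain $\mathrm{OPT}-\alpha_*V\ge1.08k-6>k$. Finally, $V\le5k+19.2kL<21kL$. $\square$

The order of the choices matters. The first game determines $L$, and only then is the second game made hard enough for its error to be small compared with $1/L$.

## 5. Hardness of approximation

**Theorem 2.** *There are absolute constants $\varepsilon_0>0$ and $M$ such that it is NP-hard to approximate the metric ConFL problem (4) within $\alpha_*+\varepsilon_0$. This holds for instances with unit demands, core multiplier $M$, distances in $\{0,1,\ldots,9\}$, no opening costs and no intermediate nodes.*

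*Proof.* Let $\Gamma$ be a game as in Lemma 1(a). By Lemma 1(b), there is a constant $r_1$ such that $\Gamma^{r_1}$ has value at most $\eta_1$ when $\Gamma$ has value at most $1-\delta$. This fixes a set size $L\ge15$, and Corollary 1 then fixes $\eta_2$, $w$ and $\omega$. Choose $r_2$ for $\eta_2$ in the same way.

Build the instance of Section 4.1 from copies of $\Gamma^{r_1}$ and $\Gamma^{r_2}$, with $g=0$. If $\Gamma$ has value $1$, then $\mathrm{OPT}\le V$ by Lemma 4. If $\Gamma$ has value at most $1-\delta$, then $\mathrm{OPT}>(\alpha_*+\varepsilon_0)V$ with $\varepsilon_0=1/(21L)$, by Corollary 1.

The two demands $w$ and $\omega/L_2$ are rational constants. Let $M$ be a common denominator, and pass to unit demands as in Section 2. $\square$

The constant $\varepsilon_0$ is small because a hub costs only $2$ while its legs cost $6L$. A node cost on the hubs removes this imbalance.

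**Theorem 3.** *It is NP-hard to approximate the metric ConFL problem with node costs within $1.474$. This holds with unit demands, a constant core multiplier, no opening costs and no intermediate nodes.*

*Proof.* Let $\Gamma$ be as in Lemma 1(a). By Lemmas 1(b) and 2, there is a constant $r$ such that the set system of any union of disjoint copies of $\Gamma^r$ is $(4,10^{-4})$-hard when $\Gamma$ has value at most $1-\delta$. Use such unions for both games, with
$$w=\tfrac12,\qquad\omega=4,\qquad g=\tfrac L2-2.$$
Then $\beta=4$, $(2+g)k=N/2$ and $V=19N$.

If $\Gamma$ has value $1$, then $\mathrm{OPT}\le19N$. Otherwise, Theorem 1 and $N\ge2000$ give
$$\mathrm{OPT}\ge19N+6.5N(\ln4-10^{-4})-6>28.007N>1.474\cdot19N.$$
Unit demands are obtained as before. $\square$

## 6. Relaxations of the ConFL polytope

Let $\mathcal P_n$ be the ConFL polytope for $|I|=|J|=n$ and $K=\emptyset$. A convex set has *size at most $s$* if it is an affine image of the intersection of an affine subspace with the cone of positive semidefinite $s\times s$ matrices. Linear extended formulations of polynomial size have polynomial size in this sense.

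Theorem 2 does not by itself exclude small relaxations of $\mathcal P_n$ with gap $\alpha_*$. We exclude them by combining our instances with the method of Lee, Raghavendra and Steurer [16]. See [1] for a general treatment of reductions between formulations.

### 6.1. Tools

The degree of a function on $\{0,1\}^m$ is its degree as a multilinear polynomial. A *3XOR system* consists of linear equations modulo $2$, each on three distinct variables. Let $\nu_i$ be the indicator function of the assignments that violate equation $i$.

**Lemma 5** ([10, 20]). *There is an integer $\Delta$ such that, for every fixed $D$, a uniformly random 3XOR system with $m$ variables and $\Delta m$ equations has the following properties with probability tending to one as $m\to\infty$.*

(a) *No assignment satisfies more than a fraction $0.6$ of the equations.*

(b) *There is a linear functional $\tilde{\mathbb E}$ on the functions of degree at most $D$ with $\tilde{\mathbb E}1=1$, with $\tilde{\mathbb E}\psi^2\ge0$ whenever $\deg\psi\le D/2$, and with $\tilde{\mathbb E}(\nu_i\psi)=0$ for all $i$ whenever $\deg\psi\le D-3$.*

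The *psd rank* of a nonnegative matrix is the least $s$ such that its entries can be written as $\mathrm{tr}(G_iG'_j)$ with positive semidefinite $s\times s$ matrices $G_i,G'_j$.

**Lemma 6** ([16, Theorem 1.8]). *Let $D$ be even, and suppose that $\Phi:\{0,1\}^m\to\mathbb R_{\ge0}$ is not a sum of squares of functions of degree at most $D/2$. Consider the matrix with entries $\Phi(\zeta_T)$, indexed by the $m$-subsets $T$ of $[n]$ and by $\zeta\in\{0,1\}^n$. As $n\to\infty$, its psd rank is $\Omega\bigl((n/\log n)^{D/4}\bigr)$.*

The last tool is the standard factorization argument [6, 8].

**Lemma 7.** *Let $\mathcal R$ have size at most $s$. Evaluate finitely many affine functions that are nonnegative on $\mathcal R$ at finitely many points of $\mathcal R$. The resulting matrix has psd rank at most $s+1$.*

*Proof.* Replace the cone by its smallest face containing the intersection with the subspace. This face is again a semidefinite cone, and the subspace now contains a positive definite matrix. By strong duality, each of the affine functions has the form $X\mapsto\mathrm{tr}(GX)+\mu$ on the subspace, with $G\succeq0$ and $\mu\ge0$. Choose a preimage $X\succeq0$ of each point, and use the block diagonal factors $\mathrm{diag}(G,\mu)$ and $\mathrm{diag}(X,1)$. $\square$

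### 6.2. Relaxations of polynomial size

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathcal R_n\supseteq\mathcal P_n$ be convex sets whose size is bounded by a polynomial in $n$. Then, for infinitely many $n$, there is a metric objective $c$ of the form (4), with $f=0$, such that*
$$\min_{\mathcal P_n}c>(\alpha_*+\varepsilon_0)\inf_{\mathcal R_n}c.$$
*It suffices that $\mathcal R_n$ contain the solutions with at least two open facilities.*

*Proof.* Let $D$ be a large even integer, to be fixed in the last step.

*Step 1: games of fixed type.* Take a random system as in Lemma 5, and put $D_0=200\Delta$. Delete every equation containing a variable that occurs more than $D_0$ times.

A given variable of a given equation occurs in at most $3\Delta$ other equations in expectation. By Markov's inequality, the equation is deleted with probability at most $9\Delta/D_0=0.045$. Hence, with probability more than $1/2$, at most a tenth of the equations are deleted. For large $m$ we thus obtain a system that has property (b), has at most $D_0$ occurrences per variable, and in which no assignment satisfies more than $2/3$ of the equations. Fix this system.

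Define a game $\Gamma$ whose left vertices are the equations, each labeled by one of its four satisfying assignments. A variable with $b\ge1$ occurrences gives $b$ right vertices, labeled by bits. Join each of them to each equation containing the variable by $D_0!/b$ parallel edges. The maps $\pi_{vu}$ read off the value of the variable. The type is $(3D_0!,\,D_0!,\,4,\,2)$.

A random edge is given by a random equation, a random variable in it, and a random copy of that variable. Given a labeling, choosing one random copy of each variable defines an assignment. This assignment violates at least a third of the equations, and each violated equation disagrees with it on some variable. So $\Gamma$ has value at most $8/9$.

As in Theorem 2, repeat $\Gamma$ to obtain games $\Gamma_1,\Gamma_2$ to which Corollary 1 applies. Their types do not depend on $D$ or $m$. Put $\varepsilon_0=1/(21L)$ and $\rho=\alpha_*+\varepsilon_0$. The resulting *base instance* satisfies
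$$\tau:=\mathrm{OPT}/\rho>V.$$

*Step 2: a function without low-degree certificates.* An assignment $\xi\in\{0,1\}^m$ defines a labeling of $\Gamma$. Right vertices receive their values under $\xi$. An equation receives the restriction of $\xi$ if this satisfies it, and a fixed label otherwise. Extend this labeling coordinatewise to all copies of the repeated games, and let $F(\xi)$ be the cost of the canonical solution.

For $v\in A_1$, let $X_v$ be the set of variables in the equations that make up $v$ and the vertices of $A_2(v)$. The selected gadget $h_v$ depends only on $\xi|_{X_v}$. Write $X_h=X_v$ for every gadget whose hub carries a set $C(v,\sigma)$.

For a customer $j=(u,\chi)$, let $X_j$ be the union of the sets $X_v$ such that $u$ is adjacent to $v$ or to a vertex of $A_2(v)$. The assignment of $j$ depends only on $\xi|_{X_j}$, and $X_j\supseteq X_h$ for every gadget $h$ to which $j$ can be assigned. All these sets have at most $t$ elements, where $t$ does not depend on $D$ or $m$.

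Let $\phi_j(\xi)$ indicate that the test edge of $j$ is not satisfied. Number the equations occurring in the neighbors of $u$ as $1,\ldots,l$. Their variables lie in $X_j$, and $\phi_j$ vanishes when all of them hold. Therefore
$$\phi_j=\sum_{i=1}^{l}\nu_i\cdot\Bigl(\phi_j\prod_{i'<i}(1-\nu_{i'})\Bigr).$$
Each factor in large parentheses depends only on $X_j$, so it has degree at most $t$. For $D\ge t+3$ we get $\tilde{\mathbb E}\phi_j=0$, and Lemma 4 gives $\tilde{\mathbb E}F=V$.

The function $\Phi=F-\tau$ is nonnegative, because $F\ge\mathrm{OPT}$. On the other hand, $\tilde{\mathbb E}\Phi=V-\tau<0$. Thus $\Phi$ is not a sum of squares of functions of degree at most $D/2$.

*Step 3: embedding in one polytope.* Let $n\ge2m$. For every gadget $h$ and every map $\theta:X_h\to[n]$, create a copy $(h,\theta)$ of the whole gadget. For every customer $j$ and every map $\theta:X_j\to[n]$, create a customer $(j,\theta)$. Keep a single node $o$. Add dummy facilities or customers until both sets have the same size $n'$, where $n\le n'=O(n^t)$.

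Each $\zeta\in\{0,1\}^n$ defines a solution $s(\zeta)\in\mathcal P_{n'}$. Open $o$, and include the copy $(h,\theta)$ exactly when $h$ is selected under $\zeta\circ\theta$. Open and connect its nodes as in the canonical solution.

If $j$ is assigned under $\zeta\circ\theta$ to a node of gadget $h$, assign $(j,\theta)$ to the corresponding node of $(h,\theta|_{X_h})$. This copy is included, since $X_h\subseteq X_j$. Assign all remaining customers to $o$. The solution is feasible and has at least two open facilities.

Each $m$-subset $T\subseteq[n]$ defines a metric objective $c_T$. Let $\iota:[m]\to T$ be the increasing bijection, and call a copy *active* if its map $\theta$ is a restriction of $\iota$. Every gadget and every customer has exactly one active copy. Give the active copies the positions and demands of their originals. Place all other nodes at the position of $o$, and give all other customers demand zero.

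This instance differs from the base instance only by duplicates of $o$ and by customers without demand. In $s(\zeta)$, inactive copies cost nothing, while $o$ and the active copies form the canonical solution of $\zeta_T$. Hence
$$\min_{\mathcal P_{n'}}c_T=\mathrm{OPT},\qquad c_T(s(\zeta))=F(\zeta_T).\tag{12}$$

*Step 4: the contradiction.* Suppose that, for all large $n'$, the set $\mathcal R_{n'}$ has size at most $(n')^{q}$ and satisfies $\min_{\mathcal P_{n'}}c\le\rho\inf_{\mathcal R_{n'}}c$ for every metric objective $c$ with $f=0$. Choose $D>\max\{4tq,\,t+3\}$.

By (12), each function $c_T-\tau$ is nonnegative on $\mathcal R_{n'}$ and has the value $\Phi(\zeta_T)$ at $s(\zeta)$. By Lemma 7, the matrix of these values has psd rank $O(n^{tq})$. By Lemma 6, its psd rank is $\Omega((n/\log n)^{D/4})$. These bounds are incompatible as $n\to\infty$. $\square$

From now on, $\varepsilon_0$ is the smaller of the constants in Theorems 2 and 4.

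### 6.3. The known inequalities

Besides (1)–(3) and the variable bounds, the facets given in [17] are:

- the inequalities $x(E(H))\le y(H)-\sum_{i\in H\cap I}a_{ij}$, which include $x(E(H))\le y(H)-1$ for $H\supseteq I$;
- the inequalities $\sum_{i\in I}(z_i+a_{i\psi(i)})\ge2$ for injective maps $\psi:I\to J$;
- two families of partition inequalities, defined when $K\ne\emptyset$.

These families have exponentially many members, but Theorem 4 still applies to them.

**Corollary 2.** *The linear relaxation consisting of all these inequalities has integrality gap larger than $\alpha_*+\varepsilon_0$ on metric objectives.*

*Proof.* Let $K=\emptyset$ and $|I|=|J|=n$. We define a set $\mathcal R_n$ by (1), (2), the bounds $0\le x,y,z,a\le1$, the inequality $z(I)\ge2$, and one system of additional variables for each of $2n$ vectors $b\in\mathbb R^I$. These vectors are $(a_{ij})_{i\in I}$ for $j\in J$, and $y_u$ times the $u$-th unit vector for $u\in I$. The system for $b$ is
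$$x^b\ge0,\qquad x^b_{ss'}+x^b_{s's}=x_{\{s,s'\}},\qquad\sum_{s'\ne s}x^b_{s's}\le y_s-b_s.$$

The set $\mathcal R_n$ has polynomial size. It contains every solution with at least two open facilities: orient the tree away from the node with $b_s=1$, or from any of its nodes if $b=0$.

Summing the last inequalities over $s\in H$ gives $x(E(H))\le y(H)-b(H)$. This yields (3) and the first family. The second family follows from $z(I)\ge2$, and there are no partition inequalities when $K=\emptyset$. Hence $\mathcal R_n$ is contained in the relaxation under consideration, and Theorem 4 proves the claim. $\square$

## 7. Conclusions

In the metric tree-star model, requiring the open facilities to be connected raises the approximation threshold of facility location, unless P = NP. The loss is also a property of the polytope: no linear or semidefinite relaxation of polynomial size recovers the guarantee that the standard relaxation has for UFL.

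We have not determined the threshold of ConFL. The constant $\varepsilon_0$ comes from parallel repetition and is very small, and the explicit bound $1.474$ needs node costs. Our proofs also make no claim for unit demands with core multiplier one.

Finally, inequality (9) uses the fact that customers are not core nodes. If the tree could branch at an outer customer, tips could be attached at cost $3$ each instead of $6$. Whether that variant is also harder than UFL remains open.
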